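\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Esp}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Scaling ResNets Uniformly over All Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a ResNet of depth $L$ and width $d$, with independent weights and residual branches scaled by $L^{-\beta}$. Marion, Fermanian, Biau, and Vert showed that a fixed input is left unchanged if $\beta>1/2$, fluctuates if $\beta=1/2$, and explodes if $\beta<1/2$. For ReLU and leaky ReLU networks, we describe the three regimes for all inputs simultaneously, with constants independent of the width. If $\beta>1/2$, the network is within $O(L^{1/2-\beta})$ of the identity in Lipschitz norm, and this order is optimal. If $\beta=1/2$, it is bi-Lipschitz, with constants independent of depth and width. If $\beta<1/2$, every singular value of the Jacobian has an exact growth rate, which is the same at every input. For ReLU, the $i$-th one is $\exp((\frac{d-2i}{4d}+o(1))L^{1-2\beta})$. Consequently, with $m$ outputs, gradients explode for every input and every loss if $d>2m$, and this fails if $d<2m$. These results do not follow from their pointwise counterparts: for another activation covered by the pointwise theory, the Lipschitz constant explodes for every $\beta<1$.
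\end{abstract}

\section{Introduction}

We first recall the scaling problem for residual networks. We then summarize our results and compare them with earlier work.

\subsection{Deep Residual Networks at Initialization}

A residual network \citep{he} adds a correction to its hidden state at each of its $L$ layers. To keep a very deep network stable, the corrections are commonly multiplied by a factor $\alpha=L^{-\beta}$. \citet{marion} proved that $\beta=1/2$ is the critical value for i.i.d.\ weights. For a fixed input, the ratio $\|h_L-h_0\|/\|h_0\|$ between the last and first hidden states tends to zero in probability if $\beta>1/2$, stays bounded if $\beta=1/2$, and tends to infinity if $\beta<1/2$ and the width $d$ is at least $9$. In the last case, for $d\geq64$, they place the exponential rate between $\frac3{16}L^{1-2\beta}$ and $\frac12L^{1-2\beta}$. They obtain the same three regimes for gradients, under an isotropy assumption on the loss, and with explosion established in expectation only.

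These statements follow one input, chosen before the weights are drawn. They do not control the network as a function. Its Lipschitz constant, its invertibility, and its behavior on inputs chosen after seeing the weights all require bounds that hold everywhere at once. Multiplying the Lipschitz constants of the layers gives $\exp(CL^{1-\beta})$, which certifies stability only for $\beta\geq1$. The question is whether the worst input has threshold $1/2$ or $1$, and how far its behavior departs from that of a typical input.

\subsection{Contributions}

\textit{Identity and critical regimes.} Put $T=L\alpha^2$. For ReLU and leaky ReLU networks, Proposition~\ref{prop:stable} bounds the Lipschitz distance to the identity by $C\sqrt T$ when $T$ is small. Thus uniformity over all inputs costs only a constant factor, with no logarithm of the depth or width. At $\beta=1/2$, the network is bi-Lipschitz with constants independent of $L$ and $d$ (Corollary~\ref{cor:forward}).

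\medskip\noindent\textit{Explosion regime.} Proposition~\ref{prop:spectrum} gives the exponential rate of every singular value of every Jacobian of the network, with a non-asymptotic error independent of $d$. The Lipschitz constant has the same rate as a single hidden state, and this rate is positive exactly when $d\geq3$. Forward explosion is never uniform, since some inputs are contracted exponentially, at a rate that we also determine. Backward explosion, in contrast, holds with high probability for all inputs and all losses once the width exceeds twice the number of outputs (Corollary~\ref{cor:backward}).

\medskip\noindent\textit{Role of the activation.} Our setting contains the original ResNet (\texttt{res-3}) of \citet{marion} and their model \texttt{res-2} with leaky ReLU, under Gaussian or uniform initialization. It is narrower than their abstract framework: we assume symmetric weights with bounded densities, and we do not treat their model \texttt{res-1}. Some restriction on the architecture is necessary. Proposition~\ref{prop:rough} gives a \texttt{res-2} network whose pointwise threshold is $1/2$ and whose Lipschitz constant explodes for all $\beta<1$.

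\subsection{Related Work}

Besides \citet{marion}, the closest stability results are those of \citet{allenzhu} and \citet{zhang}, who bound forward and backward propagation at given inputs for Gaussian weights. Limit laws for finitely many inputs were obtained by \citet{li}, \citet{peluchetti}, and \citet{hayou}. The extension to weights correlated across layers is studied by \citet{benning}. For feedforward networks, Lyapunov exponents are computed by \citet{kogler} along a fixed input and by \citet{haas} for independent random gates. Equally spaced exponents are classical for isotropic matrix diffusions \citep{newman}, and so is their computation through volumes; see \citet{paouris} for a non-asymptotic treatment of Gaussian products. What is new in Proposition~\ref{prop:spectrum} is that one spectrum governs all inputs of a nonlinear network.

Global Lipschitz constants of random feedforward ReLU networks were studied by \citet{geuchen} and \citet{dirksen}. The latter show that, without biases and for hidden width at least of order $dL^6\ln(eL)$, the Lipschitz constant has order $\sqrt{d\ln(eL)}$, where $d$ is the input dimension. The worst input therefore costs a factor $\sqrt{\ln(eL)}$ in that setting. Proposition~\ref{prop:stable} shows that ResNets incur no such factor, at any width. Like these authors, we use chaining. The comparison of networks whose gates differ at few neurons goes back at least to \citet{allenzhu}.

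\citet{rolnick} showed that random ReLU networks have few activation patterns on average. We need a union bound over these patterns that also tracks their Jacobians. We derive it by combining the sign symmetrization of \citet{nica} with the counting argument of \citet{wendel} and \citet{cover}.

\section{Uniform Scaling at Initialization}

This section states the results for ReLU and leaky ReLU networks. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Model and Assumptions}

\textit{Model.} For $x\in\R^d$ and $\alpha>0$, let
\begin{equation}\label{eq:model}
h_0(x)=x,\qquad h_k(x)=h_{k-1}(x)+\alpha V_k\,\sigma\big(W_kh_{k-1}(x)\big),\quad 1\leq k\leq L,
\end{equation}
where $V_k,W_k\in\R^{d\times d}$ and $\sigma$ acts coordinatewise. We write $\Phi=h_L$ for the resulting map. The output is $B\Phi(x)$, where the matrix $B$ is deterministic, or independent of the other weights and conditioned upon. Since $x$ ranges over all of $\R^d$, we omit the input embedding. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $s_1(J)\geq\dots\geq s_d(J)$ are the singular values of $J$.

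\medskip\noindent\textit{Assumptions.} Throughout this section we assume the following.
\begin{itemize}
\item[$(A_1)$] For some $K\geq1$, the entries of the matrices $\sqrt d\,V_k$ and $\sqrt d\,W_k$ are independent and symmetric, have unit variance and densities bounded by $K$, and are $K^2$ sub-Gaussian. The last condition means that each entry $\xi$ satisfies $\Esp e^{u\xi}\leq e^{u^2K^2/2}$ for all $u\in\R$.
\item[$(A_2)$] For some $a\in[0,1]$, $\sigma(u)=\max(u,au)$.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We set
\[
T=L\alpha^2,\qquad \kappa=\frac{1+a^2}{2},\qquad \lambda_i=\kappa\,\frac{d-2i}{2d}\quad(1\leq i\leq d).
\]
An input is \emph{regular} if no coordinate of any $W_kh_{k-1}(x)$ vanishes. Almost surely, all inputs outside a finite union of hyperplanes are regular. We denote by $\cJ$ the finite random set of Jacobians of $\Phi$ at regular inputs.

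\subsection{Uniform Bounds on the Hidden States}

Our two main results concern small and large values of $T$, respectively. Both hold for all $d,L\geq1$.

\begin{proposition}\label{prop:stable}
Consider the network \eqref{eq:model} under $(A_1)$ and $(A_2)$.
\begin{itemize}
\item[$(i)$] If $r\geq1$ and $r^2T\leq c$, then, with probability at least $1-e^{-rd}$,
\[
\Lip(\Phi-\id)=\max_{J\in\cJ}\|J-I\|\leq Cr\sqrt T.
\]
\item[$(ii)$] If $T\leq1$, then $\Prob\big(\|\Phi(x)-x\|\geq\frac12\sqrt T\|x\|\big)\geq c$ for every $x\neq0$.
\end{itemize}
\end{proposition}

Since $\Phi(0)=0$, statement $(i)$ bounds $\|h_L-h_0\|/\|h_0\|$ for all inputs at once. The elementary statement $(ii)$ shows that the order $\sqrt T$ is optimal.

\begin{proposition}\label{prop:spectrum}
Consider the network \eqref{eq:model} under $(A_1)$ and $(A_2)$. Let $r\geq1$ and $\rho=r+\ln L$, assume that $\alpha\rho\leq c$, and put
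\[
\eta=C\big(1+\sqrt{T\rho}+\alpha\rho^3T\big).
\]
Fix $x_0\neq0$. With probability at least $1-e^{-rd}$, the following statements hold.
\begin{itemize}
\item[$(i)$] For every $J\in\cJ$ and every $1\leq i\leq d$,
\[
|\ln s_i(J)-\lambda_iT|\leq\min\big\{(2i-1)\eta,\ 2\eta+3\sqrt{T\eta}\big\}.
\]
For $i=d$, the left-hand side is also at most $\eta$.
\item[$(ii)$] The three numbers
\[
\ln\frac{\|\Phi(x_0)\|}{\|x_0\|},\qquad \ln\sup_{x\neq0}\frac{\|\Phi(x)\|}{\|x\|},\qquad \ln\Lip(\Phi)
\]
are within $\eta$ of $\lambda_1T$.
\item[$(iii)$] The map $\Phi$ is a bijection, and $\ln\inf_{x\neq0}\|\Phi(x)\|/\|x\|$ and $-\ln\Lip(\Phi^{-1})$ are within $\eta$ of $\lambda_dT=-\kappa T/2$.
\end{itemize}
\end{proposition}

Taking $\alpha$ to be a power of $L$ gives the uniform form of the trichotomy.

\begin{corollary}\label{cor:forward}
Assume $(A_1)$ and $(A_2)$, let $\alpha=L^{-\beta}$ with $\beta>0$, and let the width $d$ depend on $L$ in any way.
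\begin{itemize}
\item[$(i)$] If $\beta>1/2$, then $\Lip(\Phi-\id)=O_\Prob(L^{1/2-\beta})$.
\item[$(ii)$] If $\beta<1/2$, then
\[
\max_{J\in\cJ}\ \max_{1\leq i\leq d}\Big|\frac{\ln s_i(J)}{L^{1-2\beta}}-\lambda_i\Big|\xrightarrow[L\to\infty]{\Prob}0.
\]
Both $\Lip(\Phi)$ and $\|\Phi(x_0)\|/\|x_0\|$, for deterministic $x_0\neq0$, equal $\exp((\lambda_1+o_\Prob(1))L^{1-2\beta})$. In particular, they explode whenever $d\geq3$. Moreover,
\[
\inf_{x\neq0}\frac{\|\Phi(x)\|}{\|x\|}=\exp\Big(\Big(-\frac\kappa2+o_\Prob(1)\Big)L^{1-2\beta}\Big).
\]
\item[$(iii)$] If $\beta=1/2$, $r\geq1$, and $L\geq Cr^2$, then, with probability at least $1-e^{-rd}$,
\[
e^{-Cr^2}\|x-y\|\leq\|\Phi(x)-\Phi(y)\|\leq e^{Cr^2}\|x-y\|\quad\text{for all }x,y\in\R^d.
\]
\end{itemize}
\end{corollary}

The proofs start from a symmetry. Changing the signs of the incoming and outgoing weights of a neuron leaves unchanged the matrix attached to each activation pattern, but changes which patterns are realized. As a result, a bound for a product of \emph{independent} random matrices transfers to all of $\cJ$, at the price of a factor $(eL)^d$ in the probability. Such products concentrate at speed $d$, so the price becomes an error $\sqrt{T\ln L}$, whatever the width. This error is negligible when $\beta<1/2$, but diverges when $\beta=1/2$. To remove it, we chain over inputs until neighboring inputs disagree at only $O(d)$ of the $Ld$ neurons, and use the symmetry only at this last scale.

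\subsection{Uniform Bounds on the Gradients}

Let $p_k$ be the gradient with respect to $h_k$ of a differentiable loss of the output $Bh_L$. At a regular input with Jacobian $J$, we have $p_0=J^\top p_L$. Whatever the loss and the label, $p_L$ belongs to the row space $E$ of $B$. Conversely, every vector of $E$ arises from the squared loss with a suitable label. We set $m=\dim E\geq1$ and make no assumption on the distribution of $p_L$.

\begin{proposition}\label{prop:gradient}
Under the assumptions of Proposition~\ref{prop:spectrum}, with probability at least $1-e^{-rd}$, every $J\in\cJ$ satisfies
\[
\Big|\ln\max_{p\in E\setminus\{0\}}\frac{\|J^\top p\|}{\|p\|}-\lambda_1T\Big|\leq\eta,\qquad
\Big|\ln\min_{p\in E\setminus\{0\}}\frac{\|J^\top p\|}{\|p\|}-\lambda_mT\Big|\leq(2m-1)\eta.
\]
\end{proposition}

\begin{corollary}\label{cor:backward}
In the setting of Corollary~\ref{cor:forward}, let $m$ be fixed. Take suprema and infima over all regular inputs and all $p_L\in E\setminus\{0\}$.
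\begin{itemize}
\item[$(i)$] If $\beta>1/2$, then $\sup\|p_0-p_L\|/\|p_L\|=O_\Prob(L^{1/2-\beta})$.
\item[$(ii)$] If $\beta<1/2$, then
\[
\sup\frac{\|p_0\|}{\|p_L\|}=e^{(\lambda_1+o_\Prob(1))L^{1-2\beta}},\qquad
\inf\frac{\|p_0\|}{\|p_L\|}=e^{(\lambda_m+o_\Prob(1))L^{1-2\beta}}.
\]
The infimum tends in probability to infinity if $d>2m$, and to zero if $d<2m$.
\item[$(iii)$] If $\beta=1/2$, then, on the event of Corollary~\ref{cor:forward}$(iii)$, all the ratios $\|p_0\|/\|p_L\|$ lie in $[e^{-Cr^2},e^{Cr^2}]$.
\end{itemize}
\end{corollary}

For a scalar output, $d\geq3$, and $\beta<1/2$, the ratio $\|p_0\|/\|p_L\|$ thus explodes at the same rate at every regular input, including those that the forward pass contracts. When $d=2m$, we show only that the logarithm of the infimum is $o_\Prob(L^{1-2\beta})$.

\section{Scaling with an Irregular Activation}

The pointwise theory of \citet{marion} applies to \eqref{eq:model} for any Lipschitz activation with $\sigma(0)=0$ and $1/\sqrt2\leq\sigma'\leq1$ almost everywhere. The results above cannot hold in this generality.

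\begin{proposition}\label{prop:rough}
There is a Lipschitz function $\sigma$, with $\sigma(0)=0$ and $\sigma'\in\{3/4,1\}$ almost everywhere, that has the following property. Under $(A_1)$, for $\alpha=L^{-\beta}$ with $0<\beta<1$ and for any sequence of widths,
\[
\Prob\big(cL^{1-\beta}\leq\ln\Lip(\Phi)\leq CL^{1-\beta}\big)\xrightarrow[L\to\infty]{}1.
\]
\end{proposition}

For $1/2<\beta<1$, this network asymptotically preserves the hidden state and the gradient of any fixed input. Yet the product of the layerwise bounds gives the correct order of $\ln\Lip(\Phi)$.

\appendix
\section{Proofs}\label{app:proofs}

The standard facts (F1)--(F5) are stated in Appendix~\ref{app:tools}. We fix a $1/2$-net $\cN$ of the unit sphere with $|\cN|\leq5^d$, and put $n_k=\max(1,\|V_k\|,\|W_k\|)$. We use the convention $0/0=0$ and the elementary inequality
\begin{equation}\label{eq:log}
\big|\ln\|u+z\|-\langle u,z\rangle\big|\leq\|z\|^2\qquad(\|u\|=1,\ \|z\|\leq1/2).
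\end{equation}

\subsection{A Union Bound over Activation Patterns}\label{app:patterns}

There are $N=Ld$ neurons $\nu=(k,i)$. Let $v_\nu$ be the $i$-th column of $V_k$ and $w_\nu$ the $i$-th row of $W_k$. For a pattern $\eps\in\{\pm1\}^N$, let $D_k^\eps$ be the diagonal matrix whose $i$-th entry is $1$ if $\eps_{k,i}=1$ and $a$ otherwise. Define
\begin{gather*}
M_0^\eps=I,\qquad M_k^\eps=(I+\alpha V_kD_k^\eps W_k)M_{k-1}^\eps,\\
\mathcal C_\eps=\{x:\ \eps_{k,i}\langle w_{k,i},M_{k-1}^\eps x\rangle>0\text{ for all }k,i\},\qquad \cP=\{\eps:\mathcal C_\eps\neq\emptyset\}.
\end{gather*}
Let $\eps(x)$ be the pattern of signs of the numbers $\langle w_{k,i},h_{k-1}(x)\rangle$, with zero counted as positive. By induction on $k$, we have $h_k(x)=M_k^{\eps(x)}x$, and $\mathcal C_\eps$ is the set of regular inputs with pattern $\eps$. Hence $\cJ=\{M_L^\eps:\eps\in\cP\}$.

The weights have densities, so almost surely every $M_k^\eps$ is invertible and every $w_\nu$ is nonzero. The non-regular inputs then lie in finitely many hyperplanes, and the closures of the cones $\mathcal C_\eps$ cover $\R^d$. The continuous map $h_k$ equals $M_k^\eps$ on the closure of $\mathcal C_\eps$. Therefore
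\begin{equation}\label{eq:lip}
\Lip(h_k)=\max_{\eps\in\cP}\|M_k^\eps\|,\qquad \Lip(\Phi-\id)=\max_{J\in\cJ}\|J-I\|.
\end{equation}

For $\tau\in\{\pm1\}^N$, the \emph{flip} by $\tau$ replaces each pair $(v_\nu,w_\nu)$ by $(\tau_\nu v_\nu,\tau_\nu w_\nu)$. It preserves the law of the weights, the numbers $n_k$, and the matrices $v_\nu w_\nu^\top$. Hence it preserves every $M_k^\eps$. Let $\eps^*$ be a uniformly random pattern, independent of the weights.

\begin{lemma}\label{lem:transfer}
For each pattern $\eps$, let $\mathcal A_\eps$ be an event on the weights that is invariant under all flips. Then
\[
\Prob(\mathcal A_\eps\text{ occurs for some }\eps\in\cP)\leq(eL)^d\,\Prob(\mathcal A_{\eps^*}).
\]
\end{lemma}

\begin{proof}
Fix $\eps$ and the weights. After the flip by $\tau$, the cone $\mathcal C_\eps$ becomes
\[
\{x:\ \tau_{k,i}\,\eps_{k,i}\langle (M_{k-1}^\eps)^\top w_{k,i},x\rangle>0\text{ for all }k,i\}.
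\]
The $N$ vectors $\eps_{k,i}(M_{k-1}^\eps)^\top w_{k,i}$ do not depend on $\tau$. By (F5), this cone is nonempty for at most $(eL)^d$ values of $\tau$. Averaging over $\tau$ gives $\Prob(\mathcal A_\eps,\ \eps\in\cP)\leq(eL)^d2^{-N}\Prob(\mathcal A_\eps)$. It remains to sum over $\eps$.
\end{proof}

Below, $\cF_k$ is the $\sigma$-field generated by $\eps^*$ and the first $k$ layers, and $\cF_k^-$ is generated by $\cF_{k-1}$ and $W_k$. The matrix $V_k$ is independent of $\cF_k^-$.

\subsection{Proof of Proposition \ref{prop:stable}}

For $(i)$, it suffices to obtain a failure probability of at most $10e^{-rd}$, since $r$ can then be replaced by $4r$. Let
\[
\cG=\Big\{\sum_kn_k^6\leq LR^6\Big\},\qquad R=C_0\sqrt r.
\]
By (F1) and Minkowski's inequality, the moment norm of order $rd$ of $L^{-1}\sum_kn_k^6$ is at most $Cr^3$. So $\Prob(\cG^c)\leq e^{-rd}$ for a suitable $C_0\geq1$. We choose $c$ so that $TR^4\leq1/4$. On the flip-invariant event $\cG$, H\"older's inequality gives
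\begin{equation}\label{eq:good}
\alpha^2\sum_kn_k^2\leq TR^2\leq\frac1r,\qquad \alpha^2\sum_kn_k^4\leq\frac14,\qquad \max_k\alpha n_k^2\leq\frac12.
\end{equation}
We say that a property holds \emph{at level $t$} if the probability that $\cG$ occurs and the property fails is at most $e^{-td}$.

Call a sequence of diagonal matrices $(D_k)$ with diagonal entries in $\{a,1\}$ \emph{admissible} if the $i$-th entry of $D_k$ is determined by $\cF_{k-1}$ and $w_{k,i}$. Its products are $M_k=(I+\alpha V_kD_kW_k)\cdots(I+\alpha V_1D_1W_1)$. Both $(D_k^{\eps^*})$ and $(D_k^{\eps(x)})$, for fixed $x$, are admissible.

\begin{lemma}\label{lem:growth}
Let $t\geq r$. Each of the following conclusions holds at level $t$.
\begin{itemize}
\item[$(a)$] Let $z_k=z_{k-1}+\alpha V_kg_k$, where $z_0\neq0$ is deterministic, $g_k$ is $\cF_k^-$-measurable, and $\|g_k\|\leq n_k\|z_{k-1}\|$. Then $\max_k|\ln(\|z_k\|/\|z_0\|)|\leq C\sqrt{t/r}$.
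\item[$(b)$] For an admissible sequence, $\max_k\|M_k\|\leq e^{C\sqrt{t/r}}$ and $\|M_L-I\|\leq\sqrt{Trt}\,e^{C\sqrt{t/r}}$.
\item[$(c)$] Let $(D_k)$ and $(D'_k)$ be admissible, and let $\pi_{k,i}$ be the probability, given $\cF_{k-1}$, that the $i$-th entries of $D_k$ and $D'_k$ differ. Let $\varphi\geq t/L$ be deterministic. Then
\[
\sum_\nu\sqrt{\pi_\nu}\leq\varphi N\quad\Longrightarrow\quad\|M_L-M'_L\|\leq\sqrt T\,\varphi^{1/4}e^{C\sqrt t}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In each part we discard at most $C^d$ events of probability at most $2e^{-td}$. Running the argument with a constant multiple of $t$ absorbs this union bound and changes only the constants.

If $u_k$ and $g_k$ are $\cF_k^-$-measurable and $\|u_k\|\leq1$, then $\langle u_k,V_kg_k\rangle$ is conditionally $K^2\|g_k\|^2/d$ sub-Gaussian. The maximal inequality for the associated exponential supermartingale gives, for deterministic $b>0$,
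\begin{equation}\label{eq:mart}
\Prob\Big(\alpha^2\sum_k\|g_k\|^2\leq b^2,\ \max_n\Big|\alpha\sum_{k\leq n}\langle u_k,V_kg_k\rangle\Big|>Kb\sqrt{2t}\Big)\leq2e^{-td}.
\end{equation}

$(a)$ Put $u_k=z_{k-1}/\|z_{k-1}\|$ and $\tilde g_k=g_k/\|z_{k-1}\|$. By \eqref{eq:log} and \eqref{eq:good}, on $\cG$ the number $\ln(\|z_n\|/\|z_0\|)$ is within $1/4$ of $\alpha\sum_{k\leq n}\langle u_k,V_k\tilde g_k\rangle$. Apply \eqref{eq:mart} with $b^2=1/r$.

$(b)$ Applying $(a)$ to $M_kv$ for $v\in\cN$, and then (F2), gives the first bound. For $u,v\in\cN$, write
\[
\langle u,(M_L-I)v\rangle=\alpha\sum_k\langle u,V_kD_kW_kM_{k-1}v\rangle.
\]
The second bound follows from \eqref{eq:mart} with $b=\sqrt T R\,e^{C\sqrt{t/r}}$, and (F2).

$(c)$ Fix $v\in\cN$, and set $q_k=M_kv$ and $z_k=(M_k-M_k')v$. Then $z_0=0$ and $z_k=z_{k-1}+\alpha V_kg_k$, where
\[
g_k=D_k'W_kz_{k-1}+(D_k-D'_k)W_kq_{k-1}.
\]
Let $\chi_{k,i}$ be the indicator that the $i$-th entries of $D_k$ and $D'_k$ differ. Put
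\[
\xi_{k,i}=\sqrt d\,\frac{\langle w_{k,i},q_{k-1}\rangle}{\|q_{k-1}\|},\qquad f_k^2=\frac1d\sum_i\chi_{k,i}\xi_{k,i}^2.
\]
We have $f_k\leq n_k$ and $\|g_k\|\leq n_k\|z_{k-1}\|+f_k\|q_{k-1}\|$.

Given $\cF_{k-1}$, the pairs $(\chi_{k,i},\xi_{k,i})$ are independent over $i$. Each $\xi_{k,i}$ is conditionally $K^2$ sub-Gaussian, so the conditional mean of $\exp(\xi_{k,i}^2/(4K^2))$ is at most $\sqrt2$. By the Cauchy--Schwarz inequality,
\[
\Esp\big(e^{\chi_{k,i}\xi_{k,i}^2/(8K^2)}\mid\cF_{k-1}\big)\leq1+2\sqrt{\pi_{k,i}}\leq e^{2\sqrt{\pi_{k,i}}}.
\]
Thus $\exp\big(\frac d{8K^2}\sum_kf_k^2-2\sum_\nu\sqrt{\pi_\nu}\big)$ has mean at most $1$. Outside an event of probability $e^{-td}$, the premise of $(c)$ therefore implies $\sum_kf_k^2\leq8K^2(2\varphi L+t)\leq C\varphi L$. On $\cG$, it follows that
\[
\sum_kn_k^2f_k^2\leq\sum_kn_k^3f_k\leq CLR^3\sqrt\varphi.
\]
Using $(a)$ for $q_k$, and $R\leq C_0\sqrt t$, we obtain
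\[
\alpha^2\sum_kn_k^2f_k^2\|q_{k-1}\|^2\leq\omega^2,\qquad\text{where }\omega=\sqrt T\,\varphi^{1/4}e^{C\sqrt t}\text{ is deterministic.}
\]
Set $y_k=(\|z_k\|^2+\omega^2)^{1/2}$ and $\tilde g_k=g_k/y_{k-1}$. The last display and \eqref{eq:good} give $\alpha^2\sum_kn_k^2\|\tilde g_k\|^2\leq2\alpha^2\sum_kn_k^4+2\leq3$. Moreover,
\[
\ln\frac{y_k}{y_{k-1}}\leq\alpha\Big\langle\frac{z_{k-1}}{y_{k-1}},V_k\tilde g_k\Big\rangle+\frac{\alpha^2}2n_k^2\|\tilde g_k\|^2.
\]
By \eqref{eq:mart} with $b^2=3$, we get $\|z_L\|\leq y_L\leq\omega\exp(K\sqrt{6t}+3/2)$. A union bound over $v\in\cN$ and (F2) conclude.
\end{proof}

If $r\geq\ln L$, apply Lemma~\ref{lem:growth}$(b)$ to $(D_k^{\eps^*})$ with $t=3r$. Since $(eL)^de^{-3rd}\leq e^{-rd}$, Lemma~\ref{lem:transfer} and \eqref{eq:lip} prove $(i)$. We may therefore assume that $r<\ln L$, and in particular that $L\geq3$.

Put $J(x)=M_L^{\eps(x)}$, $j_0=\lceil r\rceil$, and $j_1=\lceil C_1\ln L\rceil$, where $C_1\geq1$ will be chosen in Step 2. For $j_0\leq j\leq j_1$, let $\cN_j$ be an $e^{-j}$-net of the unit sphere with $|\cN_j|\leq e^{3jd}$. We work on $\cG$.

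\medskip\noindent\textit{Step 1: chaining.} Let $h\neq0$ and $h'$ be fixed vectors, and let $\Delta=\|h-h'\|/\|h\|$. If $\langle w_\nu,h\rangle$ and $\langle w_\nu,h'\rangle$ have different signs, then $|\langle w_\nu,h\rangle|\leq|\langle w_\nu,h-h'\rangle|$. Compare both sides with $\Delta^{2/3}\|h\|/\sqrt d$. By (F3) and Chebyshev's inequality, the signs differ with probability at most $C\Delta^{2/3}$.

Now fix distinct unit vectors $x,y$ with $\|x-y\|\leq\theta$. Lemma~\ref{lem:growth}$(a)$ applies to $h_k(x)$ and to $h_k(x)-h_k(y)$, and gives $\|h_k(x)-h_k(y)\|/\|h_k(x)\|\leq\theta e^{C\sqrt t}$ for all $k$. For the gates of $x$ and $y$, the premise of Lemma~\ref{lem:growth}$(c)$ then holds with $\varphi=\theta^{1/3}e^{C\sqrt t}+t/L$. After adjusting $C$, we obtain at any level $t\geq r$
\begin{equation}\label{eq:increment}
\|J(x)-J(y)\|\leq\sqrt T\,e^{C\sqrt t}\big(\theta^{1/12}+L^{-1/4}\big).
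\end{equation}
Apply Lemma~\ref{lem:growth}$(b)$ with $t=4j_0$ at each point of $\cN_{j_0}$. For $j>j_0$, apply \eqref{eq:increment} with $t=4j$ to each point of $\cN_j$ and a nearest point of $\cN_{j-1}$. Outside an event of probability at most $\sum_{j\geq j_0}e^{-jd}\leq2e^{-rd}$, every $x\in\cN_{j_1}$ satisfies
\begin{equation}\label{eq:chain}
\|J(x)-I\|\leq Cr\sqrt T+\sqrt T\sum_{j=1}^{j_1}e^{C\sqrt j}\big(e^{-j/12}+L^{-1/4}\big).
\end{equation}
The sum is bounded by a constant, because $j_1=O(\ln L)$.

\medskip\noindent\textit{Step 2: nearby inputs have nearly the same pattern.} Let $\theta=e^{-j_1}$. We claim that, outside an event of probability $3e^{-rd}$, the patterns $\eps(x)$ and $\eps(y)$ differ in at most $17d$ places whenever $x\in\cN_{j_1}$ and $\|y-x\|\leq\theta$.

Lemma~\ref{lem:growth}$(b)$ with $t=3\ln L$, Lemma~\ref{lem:transfer}, and \eqref{eq:lip} give $\max_k\Lip(h_k)\leq e^{C\sqrt{j_1}}$. Lemma~\ref{lem:growth}$(a)$ with $t=4j_1$ gives $\|h_k(x)\|\geq e^{-C\sqrt{j_1}}$ for all $k$ and all $x\in\cN_{j_1}$. Each statement fails with probability at most $e^{-rd}$, and these constants do not depend on $C_1$.

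Call the neuron $(k,i)$ \emph{weak at $x$} if $|\langle w_{k,i},h_{k-1}(x)\rangle|\leq\sqrt{\theta/d}\,\|h_{k-1}(x)\|$. By (F3), this has probability at most $3K\sqrt\theta$ given the earlier layers and the earlier rows of $W_k$. For $C_1$ large, the probability that at least $16d$ neurons are weak at $x$ is thus at most
\[
\binom N{16d}(3K\sqrt\theta)^{16d}\leq(KL\sqrt\theta)^{16d}\leq\theta^{4d}.
\]
Summing over $x\in\cN_{j_1}$ gives at most $e^{-j_1d}\leq e^{-rd}$.

If $(k,i)$ is not weak at $x$ and has different signs at $x$ and $y$, then
\[
\langle w_{k,i},h_{k-1}(y)-h_{k-1}(x)\rangle^2\geq\frac\theta d\|h_{k-1}(x)\|^2.
\]
The number of such neurons is at most
\[
\sum_k\frac{d\,n_k^2\|h_{k-1}(y)-h_{k-1}(x)\|^2}{\theta\|h_{k-1}(x)\|^2}\leq dLR^2e^{-j_1+C\sqrt{j_1}}.
\]
Since $R^2\leq C_0^2\ln L$, this is at most $d$ for $C_1$ large. The claim follows.

\medskip\noindent\textit{Step 3: changing few gates.} For a set $S$ of neurons, let $\eps^S$ be the pattern $\eps$ with its signs reversed on $S$. Suppose that $|S|\leq17d$. For the gates of $\eps^*$ and $(\eps^*)^S$, we have $\sum_\nu\sqrt{\pi_\nu}\leq17d$. Hence Lemma~\ref{lem:growth}$(c)$ applies with $t=40\ln L$ and $\varphi=t/L$, and $\varphi^{1/4}e^{C\sqrt t}$ is bounded by a constant.

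Each such $S$ is a union of $17$ sets of size at most $d$, so there are at most $(eL)^{17d}$ of them. Since $(eL)^{18d}e^{-td}\leq e^{-rd}$, Lemma~\ref{lem:transfer} shows that, outside an event of probability $e^{-rd}$,
\begin{equation}\label{eq:few}
\|M_L^\eps-M_L^{\eps^S}\|\leq C\sqrt T\quad\text{for all }\eps\in\cP\text{ and all }|S|\leq17d.
\end{equation}
Given $\eps\in\cP$, choose a unit vector $y\in\mathcal C_\eps$ and a point $x\in\cN_{j_1}$ within distance $\theta$ of $y$. Step 2 and \eqref{eq:few} give $\|M_L^\eps-J(x)\|\leq C\sqrt T$. Together with \eqref{eq:chain} and \eqref{eq:lip}, this proves $(i)$.

\medskip\noindent\textit{Statement $(ii)$.} Let $\|x\|=1$. The sequence $h_k(x)$ is a martingale, and $\Esp\|\sigma(W_kh)\|^2=\kappa\|h\|^2$ for fixed $h$, by symmetry. Hence
\[
\Esp\|\Phi(x)-x\|^2=\kappa\alpha^2\sum_k\Esp\|h_{k-1}(x)\|^2\geq T/2.
\]
Let $b_k=(\Esp\|h_k(x)-x\|^4)^{1/2}$. Burkholder's inequality in Hilbert space and Minkowski's inequality give $b_k\leq C\alpha^2\sum_{j<k}(1+b_j)$. So $b_L\leq CT$ when $T\leq1$, and the Paley--Zygmund inequality concludes.\qed

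\subsection{Proof of Proposition \ref{prop:spectrum}}

We now take $R=C_0\sqrt\rho$ and $\cG'=\{\max_kn_k\leq R\}$. This event is flip-invariant, and $\Prob(\cG')\geq1-\frac12e^{-rd}$ for $C_0$ large, by (F1). We choose $c$ so that $\alpha R^2\leq1/8$. Write $D_k=D_k^{\eps^*}$, $M_k=M_k^{\eps^*}$, and
\[
\kappa_k=\frac{\tr D_k^2}d,\qquad T^*=\alpha^2\sum_k\kappa_k.
\]
A \emph{$j$-frame} is a $d\times j$ matrix with orthonormal columns. For any $d\times j$ matrix $Q$, let $\vol(Q)=\det(Q^\top Q)^{1/2}$.

\begin{lemma}\label{lem:volume}
Let $t\geq1$ and $\zeta=C(\sqrt{Tt}+\alpha t+\alpha R^6T)$. For any deterministic $j$-frame $U$ and unit vector $y$,
\begin{align}
\Prob\Big(\cG',\ \Big|\ln\vol(M_LU)-\frac{j(d-j-1)}{2d}T^*\Big|>j\zeta\Big)&\leq6e^{-tjd},\label{eq:vol}\\
\Prob\Big(\cG',\ \Big|\ln\|M_L^{-1}y\|-\frac{T^*}2\Big|>\zeta\Big)&\leq6e^{-td}.\label{eq:inv}
\end{align}
Inequality \eqref{eq:vol} also holds with $M_L^\top$ in place of $M_L$.
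\end{lemma}

\begin{proof}
Let $U_k$ be the frame obtained from $M_{k-1}U$ by Gram--Schmidt orthonormalization. It is $\cF_{k-1}$-measurable. With $X_k=V_kD_kW_k$, we have $\vol(M_LU)=\prod_k\vol((I+\alpha X_k)U_k)$. Put
\[
G_k=D_kW_kU_k,\qquad Y_k=U_k^\top V_kG_k,\qquad Z_k=\tfrac12\|V_kG_k\|_F^2-\tfrac14\|Y_k+Y_k^\top\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. On $\cG'$ we have $\alpha\|X_k\|\leq1/8$, so expanding the logarithm gives
\begin{align}
\ln\vol((I+\alpha X_k)U_k)&=\tfrac12\tr\ln\big(I+\alpha(Y_k+Y_k^\top)+\alpha^2G_k^\top V_k^\top V_kG_k\big)\nonumber\\
&=\alpha\tr Y_k+\alpha^2Z_k+O(j\alpha^3R^6).\label{eq:expand}
\end{align}
The entries of $V_k$ are independent and centered, with variance $1/d$. Given $\cF_k^-$, the means of $\|V_kG_k\|_F^2$, $\|Y_k\|_F^2$, and $\tr(Y_k^2)$ are therefore $\|G_k\|_F^2$ multiplied by $1$, $j/d$, and $1/d$, respectively. Consequently,
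\[
\Esp(Z_k\mid\cF_k^-)=\frac{d-j-1}{2d}\|G_k\|_F^2,\qquad\Esp(\|G_k\|_F^2\mid\cF_{k-1})=j\kappa_k.
\]
Consider the three martingale difference sequences
\[
\tr Y_k,\qquad R^{-2}\big(Z_k-\Esp(Z_k\mid\cF_k^-)\big)\mathbf 1_{\{\|W_k\|\leq R\}},\qquad\|G_k\|_F^2-j\kappa_k.
\]
Given $\cF_{k-1}$, the first is a centered quadratic form in $(V_k,W_k)$, and the third is a centered quadratic form in $W_k$. Given $\cF_k^-$, the second is a centered quadratic form in $V_k$. These forms have operator norm at most $1$. They depend only on $(V_k^\top U_k,W_kU_k)$, on $W_kU_k$, or on $V_kG_k$, so their ranks are at most $2jd$.

By (F4), each of the three sequences $(\xi_k)$ satisfies $\Esp(e^{u\xi_k}\mid\cF_{k-1})\leq e^{Cu^2j/d}$ for $|u|\leq cd$. Chernoff's bound with $|u|=d\min(c,\sqrt{t/L})$ yields
\[
\Prob\Big(\Big|\sum_k\xi_k\Big|>Cj(\sqrt{Lt}+t)\Big)\leq2e^{-tjd}.
\]
On $\cG'$, the three sequences enter \eqref{eq:expand} with coefficients of absolute value at most $\alpha$. Summing over $k$ proves \eqref{eq:vol}. Transposition reverses the layers and replaces $(V_k,W_k)$ by $(W_k^\top,V_k^\top)$. This preserves $(A_1)$, $\cG'$, and $T^*$, so \eqref{eq:vol} holds for $M_L^\top$ too.

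For \eqref{eq:inv}, reveal the layers from $L$ down to $1$. Let $u$ be the current normalized vector when layer $k$ is reached, and define $G_k,Y_k,Z_k$ with $u$ in place of $U_k$. On $\cG'$, we have $(I+\alpha X_k)^{-1}=I-\alpha X_k+\alpha^2X_k^2+O(\alpha^3R^6)$, and hence
\[
\ln\|(I+\alpha X_k)^{-1}u\|=-\alpha Y_k+\alpha^2\big(Z_k+\langle u,X_k^2u\rangle\big)+O(\alpha^3R^6).
\]
The new term $\langle u,X_k^2u\rangle=\langle V_k^\top u,D_kW_kV_kG_k\rangle$ is a quadratic form in $V_k$, of rank at most $2d$ and operator norm at most $\|W_k\|^2$. Its mean over $V_k$ is $\|G_k\|^2/d$. The coefficient of $\alpha^2$ thus has mean $(\frac{d-2}{2d}+\frac1d)\|G_k\|^2=\frac12\|G_k\|^2$ over $V_k$. The preceding argument now applies with $j=1$ and with $Z_k+\langle u,X_k^2u\rangle$ in place of $Z_k$.
\end{proof}

Take $t=C_1\rho$. Hoeffding's inequality gives $|T^*-\kappa T|\leq\alpha\sqrt{Tt}$ outside an event of probability $2e^{-2td}$. For every $j\leq d$ and every linearly independent $j$-tuple in $\cN$, choose a frame of its span. Add the frame $x_0/\|x_0\|$, and apply \eqref{eq:vol} to all these frames. For later use, apply its transposed version to a frame of $E$ and to one unit vector of $E$. Finally, apply \eqref{eq:inv} to one unit vector $y$. For $C_1$ large,
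\[
(eL)^d\Big(2e^{-2td}+6\sum_{j=1}^d(5^{jd}+4)e^{-tjd}\Big)\leq\tfrac12e^{-rd}.
\]
Put $\Lambda_j=\lambda_1+\dots+\lambda_j=\kappa j(d-j-1)/(2d)$. Take the constant in $\eta$ large enough, so that in particular $\eta\geq2$. By Lemma~\ref{lem:transfer}, with probability at least $1-e^{-rd}$, the event $\cG'$ occurs and every $J\in\cJ$ satisfies
\begin{equation}\label{eq:all}
|\ln\vol(JU)-\Lambda_jT|\leq j\eta/2,\qquad\big|\ln\|J^{-1}y\|+\lambda_dT\big|\leq\eta/2
\end{equation}
for all the chosen frames, with $J^\top$ in place of $J$ for the two frames in $E$. The same union bound allows $y$ to range over all of $\cN$, after increasing $C_1$, and we include these vectors. We work on this event.

\medskip\noindent\textit{Statement $(i)$.} The product $s_1(J)\cdots s_j(J)$ is the supremum of $\|Ju_1\wedge\dots\wedge Ju_j\|$ over unit vectors $u_1,\dots,u_j$. By (F2), applied in each variable, restricting the $u_i$ to $\cN$ loses a factor of at most $2^j$. The wedge product vanishes for dependent vectors. For independent ones, its norm is at most $\vol(JU)$, where $U$ is a frame of their span. Conversely, $\vol(JU)\leq s_1(J)\cdots s_j(J)$ for every $j$-frame. Applying (F2) to $J^{-1}$ as well, we deduce from \eqref{eq:all} that
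\begin{equation}\label{eq:partial}
\Big|\sum_{i\leq j}\big(\ln s_i(J)-\lambda_iT\big)\Big|\leq j\eta\quad(j\leq d),\qquad|\ln s_d(J)-\lambda_dT|\leq\eta.
\end{equation}
Subtracting consecutive sums gives the bound $(2i-1)\eta$.

For the other bound, let $n=\min(d,\lceil d\sqrt{\eta/T}\rceil)$, and note that $|\lambda_i-\lambda_j|\leq|i-j|/d$. If $i\geq n$, monotonicity of the singular values and \eqref{eq:partial} give
\[
\ln s_i(J)\leq\frac1n\sum_{j=i-n+1}^i\ln s_j(J)\leq\lambda_iT+\frac{(n-1)T}d+\frac{2d\eta}n.
\]
If $i<n$, the same bound follows from $s_i\leq s_1$. The matching lower bound follows by averaging over $i\leq j\leq i+n-1$, or from $s_i\geq s_d$ if $i+n-1>d$. By the choice of $n$, the error is at most $2\eta+3\sqrt{T\eta}$.

\medskip\noindent\textit{Statement $(ii)$.} The three numbers are in nondecreasing order. We have $\Phi(x_0)=Jx_0$ for some $J\in\cJ$, so the first is at least $\lambda_1T-\eta$ by \eqref{eq:all}. The last is at most $\lambda_1T+\eta$ by \eqref{eq:lip} and \eqref{eq:partial}.

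\medskip\noindent\textit{Statement $(iii)$.} On $\cG'$, each layer is the identity plus a contraction, so $\Phi$ is a homeomorphism. Its inverse is piecewise linear, with pieces $J^{-1}$, $J\in\cJ$. Therefore \eqref{eq:all} and \eqref{eq:partial} give, for $y\in\cN$,
\[
e^{-\lambda_dT-\eta}\leq\|\Phi^{-1}(y)\|\leq\sup_{x\neq0}\frac{\|x\|}{\|\Phi(x)\|}\leq\Lip(\Phi^{-1})\leq e^{-\lambda_dT+\eta}.
\]
This completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:forward}}

Statement $(i)$ follows from Proposition~\ref{prop:stable}$(i)$, with $r$ fixed and arbitrarily large. For $(ii)$, take $r=\ln(eL)$ in Proposition~\ref{prop:spectrum}. Then $\alpha\rho\to0$ and $\eta/T\to0$, uniformly in $d$. Note also that $\lambda_1\geq\kappa/6$ when $d\geq3$.

For $(iii)$, let $n=\lceil C_2r^2\rceil$ and $r'=r+\ln n$. If $L\geq n$, split the network into $n$ consecutive blocks of at most $2L/n$ layers. Each block has parameter $T$ at most $2/n$. The ratio $r'^2/n$ tends to zero as $C_2\to\infty$, uniformly in $r\geq1$. So for $C_2$ large, Proposition~\ref{prop:stable}$(i)$ with parameter $r'$ shows that every block is the identity plus a $\frac12$-Lipschitz map, outside an event of probability $ne^{-r'd}\leq e^{-rd}$. The composition then multiplies distances by factors in $[2^{-n},2^n]$.\qed

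\subsection{Proof of Proposition \ref{prop:gradient} and Corollary \ref{cor:backward}}

We work on the event \eqref{eq:all}. The maximum over $E$ is at most $s_1(J)$, and at least $\|J^\top p\|$ for the unit vector $p\in E$ chosen above. This proves the first bound. If $U$ is the chosen frame of $E$, the minimum equals $s_m(J^\top U)$. Since $s_i(J^\top U)\leq s_i(J)$ for $i\leq m$,
\[
\frac{\vol(J^\top U)}{s_1(J)\cdots s_{m-1}(J)}\leq s_m(J^\top U)\leq s_m(J).
\]
The second bound follows from \eqref{eq:all} and \eqref{eq:partial}.

In the corollary, $(i)$ follows from Corollary~\ref{cor:forward}$(i)$ and $\|p_0-p_L\|\leq\|J-I\|\|p_L\|$. For $(ii)$, take $r=\ln(eL)$ in the proposition. If $d\neq2m$, then $\lambda_m$ has the sign of $d-2m$, and $|\lambda_m|\geq\kappa/(4m+2)$. For $(iii)$, the bi-Lipschitz bounds on $\Phi$ place all the singular values of every $J\in\cJ$ in $[e^{-Cr^2},e^{Cr^2}]$.\qed

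\subsection{Proof of Proposition \ref{prop:rough}}

Choose a Borel set $\Omega\subset\R$ such that both $\Omega$ and its complement meet every open interval in positive Lebesgue measure. Put
\[
\sigma(u)=\int_0^u\Big(\frac34+\frac14\mathbf 1_\Omega(z)\Big)dz.
\]
By (F1) and Chebyshev's inequality, the event $\mathcal E=\{\max_k\alpha n_k^2\leq1/2,\ \sum_kn_k^4\leq CL\}$ has probability tending to one. On $\mathcal E$, every $h_k$ is a bi-Lipschitz bijection, and $\ln\Lip(\Phi)\leq\alpha\sum_kn_k^2\leq CL\alpha$. It remains to prove the lower bound.

\medskip\noindent\textit{Step 1: every pattern occurs.} Let $H\subset\R^d$ have positive measure. We claim that, for almost every $w\in\R^d$, the set $\{h\in H:\langle w,h\rangle\in\Omega\}$ and its complement in $H$ both have positive measure.

We may assume that $H$ is bounded. Fix a unit vector $u$, and let $f$ be the density of the image of Lebesgue measure on $H$ under $\langle u,\cdot\rangle$. Suppose that $\int f(y)\mathbf 1_\Omega(ty)\,dy=0$ for all $t$ in a compact set $\Theta\subset(0,\infty)$ of positive measure. Integrating over $t$ gives $\int_\Omega\psi=0$, where $\psi(z)=\int_\Theta f(z/t)\,dt/t$. This multiplicative convolution is nonnegative, continuous away from zero, and has positive integral. It is therefore positive on an interval, which contradicts the choice of $\Omega$. The same argument applies to the complement of $\Omega$, and polar coordinates give the claim.

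Give a neuron the sign $+1$ at $x$ if its preactivation belongs to $\Omega$, and $-1$ otherwise. Reveal the weights layer by layer, and each $W_k$ row by row. Given a pattern on the neurons preceding $(k,i)$, let $H$ be the image under $h_{k-1}$ of the inputs that realize it. This set is independent of $w_{k,i}$, which has a density. Bi-Lipschitz maps preserve null sets in both directions. By the claim and induction, almost surely on $\mathcal E$, each of the $2^N$ patterns is realized on a set of positive measure.

For almost every input, all preactivations are points where $\sigma'$ exists and equals $\frac34+\frac14\mathbf 1_\Omega$. With the notation of Appendix~\ref{app:patterns} for $a=3/4$, the chain rule gives
\[
\Lip(\Phi)\geq\max_{\eps\in\{\pm1\}^N}\|M_L^\eps\|.
\]

\medskip\noindent\textit{Step 2: a greedy pattern.} Fix a unit vector $q_0$, and choose $\eps$ one layer at a time. Given $q_{k-1}=M_{k-1}^\eps q_0$, let $u=q_{k-1}/\|q_{k-1}\|$, and let $\eps_{k,i}$ be the sign of $\xi_{k,i}=\langle u,v_{k,i}\rangle\langle w_{k,i},u\rangle$. Then
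\[
Y_k:=\langle u,V_kD_k^\eps W_ku\rangle=\sum_i\Big(\frac78\xi_{k,i}+\frac18|\xi_{k,i}|\Big).
\]
Given the earlier layers, the $\xi_{k,i}$ are independent and centered, with variance $d^{-2}$ and fourth moment at most $Cd^{-4}$. By H\"older's inequality, their mean absolute values are at least $c/d$. Thus $Y_k$ has conditional mean at least $c$ and conditional variance at most $1$. By Chebyshev's inequality, $\sum_kY_k\geq cL/2$ with probability tending to one. On $\mathcal E$, inequality \eqref{eq:log} then gives
\[
\ln\|M_L^\eps q_0\|\geq\alpha\sum_kY_k-\alpha^2\sum_kn_k^4\geq\frac c2L\alpha-CL\alpha^2.
\]
Since $\alpha\to0$, the result follows.\qed

\section{Concentration and Counting Tools}\label{app:tools}

We use the following known results, stated under $(A_1)$.

\begin{itemize}
\item[(F1)] \textit{Operator norms} \citep[Theorem 4.4.5]{vershynin}. For $t\geq1$, $\Prob(n_k>C\sqrt t)\leq e^{-td}$. By integration, $(\Esp n_k^{td})^{1/(td)}\leq C\sqrt t$.

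\item[(F2)] \textit{Nets} \citep[Corollary 4.2.13 and Lemma 4.4.1]{vershynin}. The unit sphere of $\R^d$ has a $\theta$-net with at most $(1+2/\theta)^d$ points. For a linear map $Q$ from $\R^d$ to a Euclidean space, $\|Q\|\leq2\max_{v\in\cN}\|Qv\|$. In particular, $\|Q\|\leq4\max_{u,v\in\cN}|\langle u,Qv\rangle|$ for $Q\in\R^{d\times d}$.

\item[(F3)] \textit{Densities} \citep[Theorem 1.2]{rv15}. For a fixed unit vector $u$, the variable $\sqrt d\,\langle w_\nu,u\rangle$ has a density bounded by $\sqrt2K$.

\item[(F4)] \textit{Hanson--Wright inequality} \citep[Theorem 1.1]{rv13}. Let $\sqrt d\,\xi$ have independent, centered, $K^2$ sub-Gaussian coordinates. Let $q=\xi^\top Q\xi$, where $Q$ is symmetric, of rank at most $n$, and $\|Q\|\leq b$. Then, for $z>0$,
\[
\Prob(|q-\Esp q|>z)\leq2\exp\Big(-c\min\Big\{\frac{z^2d^2}{nb^2},\frac{zd}b\Big\}\Big).
\]
We use the equivalent form $\Esp e^{u(q-\Esp q)}\leq e^{Cu^2nb^2/d^2}$ for $|u|\leq cd/b$.

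\item[(F5)] \textit{Schl\"afli's bound} \citep{wendel,cover}. For any $u_1,\dots,u_N\in\R^d$ with $N\geq d$, the number of $\tau\in\{\pm1\}^N$ for which the inequalities $\tau_\nu\langle u_\nu,x\rangle>0$ have a common solution is at most
\[
2\sum_{j=0}^{d-1}\binom{N-1}j\leq\sum_{j=0}^d\binom Nj\leq\Big(\frac{eN}d\Big)^d.
\]
\end{itemize}

\end{document}
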